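# A Parity Law for Subspace Estimation from Sliding Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a random subspace of $\mathbb R^m$ from its noisy projections onto all translates of a fixed window of coordinates. When the translates are completed at the two ends to a minimal identifying pattern, the noise amplification is polynomial in $m$, exponential in $\sqrt m$, or exponential in $m$. For a symmetric window whose gaps have no common factor, a minimal pattern can attain the polynomial case exactly when the window has an even number of holes. With an odd number, order $m/\log m$ additional projections are necessary and sufficient.

## I. Introduction

Let $\mathbb U\subset\mathbb R^m$ be the span of a generic $m\times r$ matrix $U$. Its projection $\mathbb U_i^\Omega$ onto a set $\Omega_i$ of $r+1$ coordinates is a hyperplane. Let $a_i\in\mathbb R^m$ be a unit normal of this hyperplane, padded with zeros, and put $A=[a_1,\dots,a_N]$. The sampling patterns $\{\Omega_i\}$ with $\ker A^{\mathsf T}=\mathbb U$ were characterized in [2]. The smallest ones have $N=m-r$.

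For these patterns, Srivastava and Pimentel-Alarcón [1] bounded the estimation error in terms of the smallest singular value of a noisy version of $A$. The corresponding noiseless quantity is the condition number
$$
\kappa=\sup_{x\notin\mathbb U}\frac{\operatorname{dist}(x,\mathbb U)}{\|A^{\mathsf T}x\|}=\frac1{\sigma_{m-r}(A)},
$$
where $\sigma_d$ denotes the $d$-th largest singular value. Up to polynomial factors, $1/\kappa$ is the largest noise level that any estimator can tolerate (Section IV).

The running example of [1] slides a block of $r+1$ consecutive coordinates along $\{1,\dots,m\}$. We ask what happens when the block has holes. A *window* is a set of integers $S=\{s_0<\dots<s_r\}$ with $s_0=0$ and $s_r=w$. It has $h=w-r$ *holes*, and it is *symmetric* if $S=w-S$.

**Example 1.** For $r=3$, the windows $\{0,1,3,4\}$, $\{0,1,4,5\}$ and $\{0,1,5,6\}$ have indicator vectors
$$
11011,\qquad 110011,\qquad 1100011 .
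$$
They are symmetric and have one, two and three holes.

We work under the following conditions.

> **C1.** The entries of $U$ are i.i.d. standard normal. The rank $r$ and the window $S$ are fixed, and $m\to\infty$.
>
> **C2.** $h\ge1$ and $\gcd(s_1,\dots,s_r)=1$.
>
> **C3.** The pattern consists of the translates $\Omega_i=i+S$, $1\le i\le m-w$, and $K$ other sets of $r+1$ coordinates, called *patches*. The patches do not depend on $U$.

Condition **C1** makes $\mathbb U$ uniformly distributed, as in the experiments of [1]. Condition **C2** excludes windows whose translates split into disjoint interleaved systems, and it forces $r\ge2$. In **C3**, identifiability requires $K\ge h$.

The simplest choice with $K=h$ places the patches at the two ends. For $0\le q\le h$, let $\boldsymbol\Omega^{(q)}$ be the pattern whose patches are the $h-q$ leftmost and the $q$ rightmost blocks of $r+1$ consecutive coordinates.

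**In this paper** we show that $\kappa$ is governed by $h$ numbers that depend only on $S$. They are the Lyapunov exponents of the explicit $h\times h$ matrices defined in (2) below. We prove that they satisfy
$$
\lambda_1>\dots>\lambda_h,\qquad \sum_d\lambda_d=0,\qquad \lambda_d=-\lambda_{h+1-d}\ \text{ if $S$ is symmetric.}\tag{1}
$$
Set $\lambda_0=+\infty$ and $\lambda_{h+1}=-\infty$.

> **Theorem 1.** Let **C1**–**C2** hold, and let the pattern be $\boldsymbol\Omega^{(q)}$.
>
> (a) If $\lambda_q>0>\lambda_{q+1}$, there is a constant $C$ such that $m^{1/3}\le\kappa\le m^C$ with probability tending to one.
>
> (b) If $\lambda_q=0$ or $\lambda_{q+1}=0$, there is a constant $v>0$ such that
> $$\frac{\log\kappa}{\sqrt m}\ \longrightarrow\ v\max_{0\le t\le1}|\mathcal B_t|$$
> in distribution, where $\mathcal B$ is a standard Brownian motion.
>
> (c) Otherwise, $m^{-1}\log\kappa\to\max\{\lambda_{q+1},-\lambda_q\}>0$ in probability.

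In particular, all of these patterns identify $\mathbb U$ for large $m$. Call a sequence of patterns *stable* if, for some constant $C$, $\kappa\le m^C$ with probability tending to one. If no exponent vanishes, exactly one $\boldsymbol\Omega^{(q)}$ is stable. If an exponent vanishes, none is, and placing the patches elsewhere does not help.

> **Theorem 2.** Let **C1**–**C3** hold, and suppose that some $\lambda_d$ is zero.
>
> (a) If $K$ is bounded, then $\lim_{\zeta\downarrow0}\liminf_{m}\mathbb P(\kappa\ge e^{\zeta\sqrt m})=1$.
>
> (b) If $K=o(m/\log m)$, then $\log\kappa/\log m\to\infty$ in probability.
>
> (c) There are stable patterns with $K=O(m/\log m)$.

By (1), a window that is symmetric or has $h\le2$ has a zero exponent exactly when $h$ is odd. This gives the following.

**Corollary 1 (Parity law).** Let **C1**–**C3** hold, and suppose that $S$ is symmetric or $h\le2$. If $h$ is even, the minimal pattern $\boldsymbol\Omega^{(h/2)}$ is stable, and every other $\boldsymbol\Omega^{(q)}$ is exponentially ill-conditioned. If $h$ is odd, the number of patches needed for stability is of order $m/\log m$.

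**Example 2.** For the windows of Example 1, the middle columns below give the order of $\log\kappa$.

| Window | $q=0$ | $q=1$ | $q=2$ | $q=3$ | Patches needed for stability |
|---|---|---|---|---|---|
| 11011 | $\sqrt m$ | $\sqrt m$ | | | order $m/\log m$ |
| 110011 | $m$ | $\log m$ | $m$ | | $2$ |
| 1100011 | $m$ | $\sqrt m$ | $\sqrt m$ | $m$ | order $m/\log m$ |

In the second row, moving one projection from the left end to the right end reduces $\kappa$ from exponential to polynomial.

## II. Motivation

Identifying patterns of projections yield uniquely completable patterns in low-rank matrix completion [2, Corollary 2]. Sliding patterns arise when a fixed array of sensors is moved along the coordinates. To use them with noisy data one needs the size of $\kappa$. The closest earlier results are the following.

1. The bound in [1] can be evaluated once the data are given, as can the condition number of low-rank recovery in [3]. The dependence on $m$ and on the pattern is explored in [1] by heuristics and simulation.
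2. Chains of noisy blocks can be aligned in pairs when consecutive blocks share at least $r$ coordinates [4]. Under **C2**, no two translates do so, since that would make $S$ an arithmetic progression.
3. General bounds for sequential alignment lose a factor at each link [5], [6]. Such upper bounds are typically exponential in the length of the chain, and do not show whether this growth occurs.
4. In disordered chiral wires, the behavior at zero energy depends on the parity of the number of channels [7], [8]. Graf and Shapiro [9] proved that the edge index of such a wire counts its negative Lyapunov exponents. For one channel, small eigenvalues are governed by the oscillations of a random walk [10].

> To our knowledge, the growth of $\kappa$ was not known for any window satisfying **C2**. Theorem 1 determines the order of $\log\kappa$ for all of them in terms of their exponents, with the exact limit in both superpolynomial regimes.

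The works in item 4 suggested the form of our answer, with holes in the role of channels. They do not supply its proof. The entries of $A$ are dependent minors of one matrix, and $A^{\mathsf T}$ has an $r$-dimensional kernel that must first be factored out.

We also borrow three techniques: Nummelin's splitting [11], Newman's treatment of rotation-invariant matrix products [12], and the principle that boundary conditions must match the growing and decaying modes of a recurrence [13].

## III. Proof

We first rewrite the projections as a recurrence in $\mathbb R^h$ (Lemmas 1–3). Next we show that this recurrence contains independent, rotation-invariant factors (Lemmas 4–5). These factors prevent cancellation (Lemma 6), which lets us express $\kappa$ through singular values of matrix products (Lemma 7). Finally, we approximate the logarithms of these singular values by ordinary random walks (Lemmas 8–9).

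We write $c,C$ for positive constants independent of $m$, and $X\lesssim Y$ for $X\le m^CY$. The abbreviation *w.h.p.* means with probability $1-O(1/m)$. The *residual* of $x$ on $\Omega_i$ is $a_i^{\mathsf T}x$. Put $\operatorname{vol}_d(X)=\sigma_1(X)\cdots\sigma_d(X)$, which is submultiplicative, and $\operatorname{vol}_0=1$.

A square Gaussian matrix $X$ of fixed size satisfies $\mathbb P(\|X^{-1}\|>t)\le C/t$, because each row of $X^{-1}$ has norm distributed as $1/|\mathcal N(0,1)|$.

**The recurrence.** Extend the rows of $U$ to an infinite i.i.d. sequence $u_1,u_2,\dots$, and let $n=m-w+1$. *Frame* $i$ consists of the coordinates $i,\dots,i+w-1$. Let $W_i$ and $x_{[i]}$ be the restrictions of $U$ and $x$ to it. Let $F_i=F(W_i)\in\mathbb R^{w\times h}$ be an orthonormal basis of $\ker W_i^{\mathsf T}$, chosen by a fixed measurable rule.

Define $\alpha_i\in\mathbb R^r$ by $u_{i+w}=\sum_{k=0}^{r-1}\alpha_{i,k}u_{i+s_k}$. For $\alpha\in\mathbb R^r$, let $\Gamma(\alpha)$ be the matrix of the map
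$$
(y_0,\dots,y_{w-1})\mapsto\Big(y_1,\dots,y_{w-1},\ \sum_{k=0}^{r-1}\alpha_ky_{s_k}\Big).
$$
Then $\Gamma_i=\Gamma(\alpha_i)$ is almost surely invertible, and $\Gamma_iW_i=W_{i+1}$. Set
$$
T_i=F_{i+1}^{\mathsf T}\Gamma_iF_i .\tag{2}
$$
Since $F_{i+1}^{\mathsf T}\Gamma_iW_i=0$, we have $F_{i+1}^{\mathsf T}\Gamma_i=T_iF_i^{\mathsf T}$ and $T_i^{-1}=F_i^{\mathsf T}\Gamma_i^{-1}F_{i+1}$. For $i\le j$, write
$$
T_{j,i}=T_{j-1}\cdots T_i=F_j^{\mathsf T}\Gamma_{j-1}\cdots\Gamma_iF_i,\qquad T_{i,j}=T_{j,i}^{-1}.
$$

Let $g_i=2+\max\{\|X\|,\|X^{-1}\|\}$, where $X$ ranges over the $r\times r$ submatrices formed from rows $i,\dots,i+w$. Then $\|\alpha_i\|\le g_i^2$. The same bound holds for the coefficients of the backward recurrence, so $\|T_i^{\pm1}\|\le g_i^3$.

**Lemma 1.** For all $i,k\ge1$ and $y>0$,
$$
\mathbb P\Big(\sum_{t=i}^{i+k-1}\log g_t>Ck+y\Big)\le e^{-cy}.\tag{3}
$$
Hence, for any fixed $C_1$, w.h.p. $g_i\lesssim1$ and $\|T_{j,i}\|\lesssim1$ for all $i,j\le n$ with $|i-j|\le C_1\log m$.

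*Proof.* We have $\mathbb Eg_1^{1/2}<\infty$, and the $g_t$ in one residue class modulo $w+1$ are independent. Hölder's inequality over these classes gives
$$
\mathbb E\prod_{t=i}^{i+k-1}g_t^{1/(2w+2)}\le(\mathbb Eg_1^{1/2})^{k/(w+1)}.
$$
Markov's inequality gives (3), and a union bound gives the rest. ∎

The *states* of $x\in\mathbb R^m$ are the vectors $z_i=F_i^{\mathsf T}x_{[i]}\in\mathbb R^h$, $1\le i\le n$. Since $\|z_i\|$ is the distance from $x_{[i]}$ to the span of $W_i$, we always have $\|z_i\|\le\operatorname{dist}(x,\mathbb U)$.

**Lemma 2.** W.h.p., the following hold for every $x$.

(a) $\operatorname{dist}(x,\mathbb U)\lesssim\max_i\|z_i\|$.

(b) $\|z_{i+1}-T_iz_i\|\lesssim|a_i^{\mathsf T}x|$ for $i<n$.

(c) Choose any $k$ of the $h$ blocks of $r+1$ consecutive coordinates in frame $i$. Their residuals vanish exactly when $z_i$ lies in a certain subspace $E$ of dimension $h-k$, determined by $W_i$. In general, the norm of these residuals is $\gtrsim\operatorname{dist}(z_i,E)$.

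*Proof.* (a) Write $x_{[i]}=W_i\theta_i+F_iz_i$. Consecutive frames share $w-1\ge r$ rows, so $\|\theta_{i+1}-\theta_i\|\le g_i(\|z_i\|+\|z_{i+1}\|)$. Summing gives $\|x-U\theta_1\|\lesssim\max_i\|z_i\|$.

(b) The vector $x_{[i+1]}-\Gamma_ix_{[i]}$ is zero except in its last entry, which is $\pm(1+\|\alpha_i\|^2)^{1/2}a_i^{\mathsf T}x$. Multiply by $F_{i+1}^{\mathsf T}$.

(c) Let $\tilde A\in\mathbb R^{w\times h}$ contain the unit normals of all $h$ blocks. Its last $h$ rows form a triangular matrix whose entries have modulus at most $1$, and at least $g_i^{-3}$ on the diagonal. Thus $\sigma_h(\tilde A)\gtrsim1$. The columns of $\tilde A$ lie in the span of $F_i$, so the $h$ residuals are the entries of $(\tilde A^{\mathsf T}F_i)z_i$, and $\sigma_h(\tilde A^{\mathsf T}F_i)\gtrsim1$. Take $E$ to be the kernel of the $k$ chosen rows of this matrix. ∎

For $\boldsymbol\Omega^{(q)}$, part (c) turns the patches into boundary conditions $z_1\in L$ and $z_n\in R$, where $\dim L=q$ and $\dim R=h-q$. Conversely, a solution of the recurrence on an interval produces a vector with few nonzero residuals.

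**Lemma 3.** Let $1\le i\le j\le n$ and $z\in\mathbb R^h$. There are $x\in\mathbb R^m$ and $\theta\in\mathbb R^r$ such that:

(a) $z_t=T_{t,i}z$ for $i\le t\le j$. Moreover $\|z_t\|\le\|z_i\|$ for $t\le i$, and $\|z_t\|\le\|z_j\|$ for $t\ge j$.

(b) $x$ vanishes before coordinate $i$, and equals $U\theta$ from coordinate $j+w$ on.

(c) The residuals of $x$ on the translates and on the patches of $\boldsymbol\Omega^{(q)}$ have total norm at most $C(\|z_i\|+\|z_j\|)$. The first term can be dropped if $i=1$ and $z_1\in L$. The second can be dropped if $j=n$ and $z_n\in R$.

*Proof.* Set $x_{[i]}=F_iz$ and $x_{[t+1]}=\Gamma_tx_{[t]}$ for $i\le t<j$. Write $x_{[j]}=W_j\theta+F_jz_j$, and extend $x$ according to (b). On $[1,i+w-1]$ the vector $x$ has norm $\|z_i\|$. On $[j,m]$ the vector $x-U\theta$ has norm $\|z_j\|$. This gives (a).

The translates $t+S$ with $i\le t<j$ have residual zero. The earlier translates and the left patches lie in $[1,i+w-1]$. The later translates and the right patches lie in $[j,m]$. Each coordinate belongs to boundedly many of these sets, which gives (c). ∎

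**Independent factors.** Each $\Gamma_i$ has only $r$ free entries, and neighboring ones are dependent. Condition **C2** ensures that their products nevertheless satisfy no constraint.

**Lemma 4.** There is $\ell_0\ge w$ such that every invertible $w\times w$ matrix is a product of exactly $\ell_0$ matrices $\Gamma(\alpha)$.

*Proof.* The matrix $\Gamma(1,0,\dots,0)$ is the cyclic shift. Apply $t$ shifts, then $\Gamma(\alpha)$, then $w-t-1$ shifts. The result replaces $y_t$ by $\sum_k\alpha_ky_{t+s_k}$, with indices modulo $w$, and fixes the other coordinates. In $w$ steps we can therefore do nothing, scale one coordinate, or add a multiple of $y_{t+s_k}$ to $y_t$ for some $1\le k<r$.

By **C2**, the arcs $t\to t+s_k$ make $\mathbb Z/w\mathbb Z$ strongly connected. For distinct $i,j,k$, the group commutator of $I+a\,e_ie_j^{\mathsf T}$ and $I+e_je_k^{\mathsf T}$ is $I+a\,e_ie_k^{\mathsf T}$. Induction along simple paths thus yields every elementary row addition in boundedly many steps. Gaussian elimination writes any invertible matrix as a product of boundedly many additions and scalings. Padding with the identity gives a common length. ∎

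Let $\mathcal M$ be the set of $h\times h$ matrices with all singular values in $[1,2]$. Let $\mu$ be the Haar measure on $GL_h(\mathbb R)$, which is proportional to $|\det M|^{-h}dM$, normalized so that $\mu(\mathcal M)=1$. It is invariant under inversion and under multiplication on either side. Its restriction $\beta$ to $\mathcal M$ is a probability measure, invariant under multiplication by orthogonal matrices.

**Lemma 5.** Let $\ell=2\ell_0$. There are $\eta>0$ and probability measures $\gamma_1,\gamma_2$ such that the law of $(W_1,T_{1+\ell,1},W_{1+\ell})$ dominates $\eta\,\gamma_1\otimes\beta\otimes\gamma_2$.

*Proof.* We first show that $(W_1,T_{1+\ell_0,1},W_{1+\ell_0})$ lies in any given set of positive Lebesgue measure with positive probability. This triple is obtained from the Gaussian rows by three maps. It suffices to check that under each of them, sets of positive measure have preimages of positive measure.

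- The first map is $(u_1,\dots,u_{w+\ell_0})\mapsto(W_1,\alpha_1,\dots,\alpha_{\ell_0})$. It is rational with a polynomial inverse, so it is a diffeomorphism between open sets of full measure.
- The second keeps $W_1$ and replaces the coefficients by $G=\Gamma_{\ell_0}\cdots\Gamma_1$. By Lemma 4 and Sard's theorem, almost every matrix is an attained regular value of this product. Any set of positive measure has a density point of this kind, and the product is a submersion near its preimages. Fubini's theorem accounts for $W_1$.
- The third is $(W,G)\mapsto(W,\ F(GW)^{\mathsf T}GF(W),\ GW)$. For fixed $W$, the map $G\mapsto(GW,GF(W))$ is a linear isomorphism. For fixed $GW$, multiplication by $F(GW)^{\mathsf T}$ is a linear surjection. Fubini's theorem applies again.

Let $\gamma$ be the law of $W_1$. We have shown that the absolutely continuous part of the law of the triple has an almost everywhere positive density $f$ with respect to $\gamma\otimes\mu\otimes\gamma$.

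The triples for two consecutive runs of $\ell_0$ steps are independent given their common frame. Hence the law in the statement dominates the measure with density
$$
f_2(W,M,W'')=\iint f(W,X,W')\,f(W',MX^{-1},W'')\,d\mu(X)\,d\gamma(W').
$$
For $\delta>0$, define
$$
\begin{aligned}
\mathcal A_1&=\big\{W:\ (\mu\otimes\gamma)\{(X,W'):X\in\mathcal M,\ f(W,X,W')<\delta\}\le\tfrac13\big\},\\
\mathcal A_2&=\big\{W'':\ (\mu\otimes\gamma)\{(X,W'):X\in\mathcal M\mathcal M^{-1},\ f(W',X,W'')<\delta\}\le\tfrac13\big\}.
\end{aligned}
$$
Since $f>0$ almost everywhere and $\mathcal M\mathcal M^{-1}$ is compact, both sets have positive measure for small $\delta$. The map $X\mapsto MX^{-1}$ preserves $\mu$, so $f_2\ge\delta^2/3$ on $\mathcal A_1\times\mathcal M\times\mathcal A_2$. Take $\gamma_1,\gamma_2$ to be $\gamma$ conditioned on $\mathcal A_1,\mathcal A_2$. ∎

Cut the rows into consecutive segments of length $\ell+w$. A segment starting at $\tau$ determines the triple $(W_\tau,T_{\tau+\ell,\tau},W_{\tau+\ell})$. Using an independent coin, *mark* it with probability equal to the density of $\eta\,\gamma_1\otimes\beta\otimes\gamma_2$ relative to the law of this triple. The segments are then marked independently with probability $\eta$. Given that a segment is marked, its triple has law $\gamma_1\otimes\beta\otimes\gamma_2$.

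Let $\tau_1<\tau_2<\cdots$ be the starting points of the marked segments, and put $M_k=T_{\tau_k+\ell,\tau_k}$. By construction:

> **(∗)** Conditionally on the marks, $M_k$ has law $\beta$ and is independent of the collection of all rows $u_t$ with $t<\tau_k+w$ or $t\ge\tau_k+\ell$.

For fixed matrices $P,Q$, for $M\sim\beta$ and for $1\le d\le h$,
$$
\mathbb P\big(\operatorname{vol}_d(PMQ)<m^{-4h}\operatorname{vol}_d(P)\operatorname{vol}_d(Q)\big)\le Cm^{-4}.\tag{4}
$$
Indeed, let $X'$ contain the top $d$ right singular vectors of $P$, and $X$ the top $d$ left singular vectors of $Q$. Then $\operatorname{vol}_d(PMQ)\ge\operatorname{vol}_d(P)\operatorname{vol}_d(Q)\,|\det(X'^{\mathsf T}MX)|$. The measure $\beta$ is at most a constant times the standard Gaussian law. Under that law $X'^{\mathsf T}MX$ is a $d\times d$ Gaussian matrix, whose smallest singular value is below $m^{-4}$ with probability $O(m^{-4})$.

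**The condition number.** To include the boundary conditions, introduce an index "$-$" preceding $1$ and an index "$+$" following $n$. Set $T_{j,-}=T_{j,1}P_L$ and $T_{+,j}=P_{R^\perp}T_{n,j}$, where $P_L$ and $P_{R^\perp}$ are orthogonal projectors.

**Lemma 6.** W.h.p., for all $d$, all $1\le j\le n$, and all indices $i\le j\le i'$ in $\{-,1,\dots,n,+\}$,
$$
\operatorname{vol}_d(T_{i',j}T_{j,i})\gtrsim\operatorname{vol}_d(T_{i',j})\operatorname{vol}_d(T_{j,i}).
$$

*Proof.* Write $J=[i,i']\cap[1,n]$. By (∗), (4) and a union bound over $O(m^3)$ cases, w.h.p.
$$
\operatorname{vol}_d(T_{i',\tau_k+\ell}\,M_k\,T_{\tau_k,i})\gtrsim\operatorname{vol}_d(T_{i',\tau_k+\ell})\operatorname{vol}_d(T_{\tau_k,i})
$$
whenever $[\tau_k,\tau_k+\ell]\subset J$. The product on the left equals $T_{i',j}T_{j,i}$. Also, for a large constant $C_1$, w.h.p. every subinterval of $[1,n]$ of length $C_1\log m$ contains some $[\tau_k,\tau_k+\ell]$.

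If $J$ has at least this length, choose $[\tau_k,\tau_k+\ell]\subset J$ within distance $C_1\log m$ of $j$. By Lemma 1, replacing $\tau_k$ and $\tau_k+\ell$ by $j$ on the right costs a polynomial factor.

If $J$ is shorter, then for large $m$ we do not have $(i,i')=(-,+)$. One of $T_{i',j}$ and $T_{j,i}$ is then invertible, with norm and inverse norm $\lesssim1$ by Lemma 1. The claim follows from submultiplicativity. ∎

**Lemma 7.** For the pattern $\boldsymbol\Omega^{(q)}$, w.h.p. $c\Lambda\le\kappa\lesssim\Lambda$, where
$$
\Lambda=\max_{1\le i\le j\le n}\max\{\sigma_{q+1}(T_{j,i}),\ 1/\sigma_q(T_{j,i})\},
$$
with the conventions $\sigma_0=\infty$ and $\sigma_{h+1}=0$.

*Proof.* Put $L_i=T_{i,1}L$ and $R_i=T_{i,n}R$, and let $i\le j$.

For the lower bound, suppose $q<h$. Since $\dim R_i=h-q$, some unit vector $z\in R_i$ has $\|T_{j,i}z\|\ge\sigma_{q+1}(T_{j,i})$. Lemma 3 on $[i,n]$ gives $x$ with $\|A^{\mathsf T}x\|\le C$ and $\operatorname{dist}(x,\mathbb U)\ge\sigma_{q+1}(T_{j,i})$. Likewise, if $q>0$, some unit $z\in L_j$ has $\|T_{i,j}z\|\ge1/\sigma_q(T_{j,i})$, and we apply Lemma 3 on $[1,j]$ with initial state $T_{1,j}z$.

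For the upper bound, we claim that w.h.p. $\mathbb R^h=L_j\oplus R_j$ for all $j$, that the projectors $\Pi_j^L,\Pi_j^R$ of this splitting have norm $\lesssim1$, and that for all $i\le j$,
$$
\big\|T_{i,j}|_{L_j}\big\|\lesssim1/\sigma_q(T_{j,i}),\qquad \big\|T_{j,i}|_{R_i}\big\|\lesssim\sigma_{q+1}(T_{j,i}).\tag{5}
$$
This is trivial for $q\in\{0,h\}$. Otherwise, note that $T_{j,-}$ has image $L_j$, that $T_{+,j}$ has kernel $R_j$, and that both have rank $q$. Apply Lemma 6 with $d=q$ three times.

- *Indices $(-,j,+)$.* If $X,X'$ are orthonormal bases of $L_j,R_j^\perp$, we get $|\det(X'^{\mathsf T}X)|\gtrsim1$. Hence $\Pi_j^L=X(X'^{\mathsf T}X)^{-1}X'^{\mathsf T}$ and $\Pi^R_j=I-\Pi^L_j$ have norm $\lesssim1$.
- *Indices $(-,i,j)$.* The product of the $q$ singular values of $T_{j,i}|_{L_i}$ is $\gtrsim\operatorname{vol}_q(T_{j,i})$. The first $q-1$ of them have product at most $\operatorname{vol}_{q-1}(T_{j,i})$. The last is therefore $\gtrsim\sigma_q(T_{j,i})$, which is the first bound in (5).
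- *Indices $(i,j,+)$.* The product of the singular values of $T_{j,i}^{\mathsf T}|_{R_j^\perp}$ is $\gtrsim\operatorname{vol}_q(T_{j,i})$. In orthonormal bases adapted to $R_i$ and $R_j$, the matrix $T_{j,i}$ is block triangular. So the singular values of $T_{j,i}|_{R_i}$ have product $\lesssim\prod_{d>q}\sigma_d(T_{j,i})$. By interlacing, the $k$-th of them is at least $\sigma_{q+k}(T_{j,i})$. This gives the second bound in (5).

Now let $\|A^{\mathsf T}x\|\le1$ and $\rho_t=z_t-T_{t-1}z_{t-1}$. The matrices $T_{j,t}$ respect the splittings, so
$$
\Pi_j^Rz_j=T_{j,1}\Pi_1^Rz_1+\sum_{1<t\le j}T_{j,t}\Pi_t^R\rho_t,\qquad
\Pi_j^Lz_j=T_{j,n}\Pi_n^Lz_n-\sum_{j<t\le n}T_{j,t}\Pi_t^L\rho_t .
$$
By Lemma 2(b,c), the vectors $\rho_t$, $\Pi_1^Rz_1$ and $\Pi_n^Lz_n$ have norm $\lesssim1$. Then (5) gives $\|z_j\|\lesssim\Lambda$ for every $j$, and Lemma 2(a) finishes the proof. ∎

**Random walks.** The $k$-th *cycle* runs from $\tau_k$ to $\tau_{k+1}$. It has length $\Delta_k=\tau_{k+1}-\tau_k$ and matrix
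$$
H_k=T_{\tau_{k+1},\tau_k}=G_kM_k,\qquad G_k=T_{\tau_{k+1},\tau_k+\ell}.
$$
The matrix $G_k$ depends only on the last frame of marked segment $k$, the unmarked segments that follow it, and the first frame of marked segment $k+1$. The pairs $(G_k,\Delta_k)$ are therefore i.i.d., and they are independent of $\tau_1$ and of the i.i.d. sequence $(M_k)$. In particular, $H_k$ has a density, and $(H_kO,\Delta_k)$ has the same law for every fixed orthogonal $O$.

Starting from $O_1=I$, take QR factorizations $H_kO_k=O_{k+1}D_k$, where $D_k$ is upper triangular with positive diagonal. Let $\xi_{k,d}=\log(D_k)_{dd}$. Since $O_k$ depends only on earlier cycles, the vectors $(\xi_{k,1},\dots,\xi_{k,h},\Delta_k)$ are i.i.d.

These vectors have exponential tails. Indeed, $\tau_2$ has an exponential tail and $|\xi_{1,d}|\le3\sum_{t<\tau_2}\log g_t$. For a small constant $c$, the events $\{\tau_2>cy\}$ and $\{\sum_{t\le cy}\log g_t>y\}$ both have probability exponentially small in $y$, the latter by (3). Define
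$$
Y_d(j)=\sum_{k:\ \tau_{k+1}\le j}\xi_{k,d},\qquad \lambda_d=\frac{\mathbb E\xi_{1,d}}{\mathbb E\Delta_1}.
$$

**Lemma 8.** There is a constant $C_2$ such that w.h.p., for all $d$ and $1\le i\le j\le n$,
$$
\big|\log\sigma_d(T_{j,i})-(Y_d(j)-Y_d(i))\big|\le C_2\log m .
$$

*Proof.* First let $i=\tau_k<j=\tau_{k'}$, and let $X$ consist of the first $d$ columns of $O_k$. Then
$$
\sum_{e\le d}\big(Y_e(j)-Y_e(i)\big)=\log\operatorname{vol}_d(T_{j,\tau_k+\ell}\,M_kX).
$$
The right side is at most $\log\operatorname{vol}_d(T_{j,i})$. By (∗), (4) and $\|M_k\|\le2$, it is w.h.p. at least $\log\operatorname{vol}_d(T_{j,i})-C\log m$ for all $k,k',d$. Subtracting the estimates for $d$ and $d-1$ proves the claim for such $i,j$.

In general, replace each of $i,j$ by the last $\tau_k$ not exceeding it, or by $\tau_1$ if there is none. This leaves $Y_d$ unchanged. W.h.p. it moves each index by at most $C_1\log m$, so by Lemma 1 it changes $\log\sigma_d$ by $O(\log m)$. ∎

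By Lemma 8 and the law of large numbers, $n^{-1}\log\sigma_d(T_{n,1})\to\lambda_d$ in probability. So the $\lambda_d$ are the Lyapunov exponents of (2), and do not depend on the marking.

**Lemma 9.** The relations (1) hold, and $\operatorname{Var}\xi_{1,d}>0$ for every $d$.

*Proof.* Let $V$ be the span of the first $d-1$ columns of $H_1$. Then $\xi_{1,d}=\log\operatorname{dist}(H_1e_d,V)$, which is nonconstant because $H_1$ has a density.

Swapping two columns preserves the law of $H_1$, so $\mathbb E\xi_{1,d}=\mathbb E\log\operatorname{dist}(H_1e_{d+1},V)$. Adding $H_1e_d$ to $V$ decreases this last distance to $e^{\xi_{1,d+1}}$. The decrease is strict outside a proper algebraic set, and hence almost surely. Thus $\lambda_d>\lambda_{d+1}$.

Next, $\Gamma_i[W_i\ F_i]=[W_{i+1}\ F_{i+1}]\left[\begin{smallmatrix}I&*\\0&T_i\end{smallmatrix}\right]$ and $|\det\Gamma_i|=|\alpha_{i,0}|$. Therefore
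$$
\log|\det T_{n,1}|=\sum_{i<n}\log|\alpha_{i,0}|+\log\frac{\operatorname{vol}_r(W_1)}{\operatorname{vol}_r(W_n)}.
$$
By Cramer's rule, $|\alpha_{i,0}|$ is a ratio of the moduli of two identically distributed Gaussian determinants, so its logarithm has mean zero. The last term is bounded in probability. The ergodic theorem gives $\sum_d\lambda_d=0$.

Finally, let $S$ be symmetric. Reversing the rows of $U$ preserves its law and permutes the translates of $S$. It runs the recurrence backward, and so replaces $T_{n,1}$ by $T_{n,1}^{-1}$, up to orthogonal factors. Hence $\lambda_d=-\lambda_{h+1-d}$. ∎

The number of cycles up to time $j$ is almost surely $(1+o(1))j/\mathbb E\Delta_1$. If $\lambda_d=0$, Donsker's theorem with this time change [14] gives the convergence of processes
$$
\frac{Y_d(\lfloor mt\rfloor)}{\sqrt m}\Rightarrow v\,\mathcal B_t,\qquad v^2=\frac{\operatorname{Var}\xi_{1,d}}{\mathbb E\Delta_1}>0.\tag{6}
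$$
Both theorems now reduce to statements about random walks.

*Proof (Theorem 1).* Let $\operatorname{rise}(Y)=\max_{1\le i\le j\le n}(Y(j)-Y(i))$. By Lemmas 7 and 8, w.h.p.
$$
\log\kappa=\max\{\operatorname{rise}(Y_{q+1}),\ \operatorname{rise}(-Y_q)\}+O(\log m),
$$
where a term with index $0$ or $h+1$ is omitted. Each walk falls into one of three cases.

- If its drift is negative, its rise is $O(\log m)$ w.h.p., by Chernoff's inequality and a union bound over at most $m^2$ pairs of cycles.
- If its drift per coordinate is $\lambda>0$, its rise is $(\lambda+o(1))m$, by the strong law of large numbers.
- If its drift is zero, then by (6) its rise divided by $\sqrt m$ converges in distribution to $v\max_{s\le t\le1}(\mathcal B_t-\mathcal B_s)$. By Lévy's theorem, the process $\mathcal B_t-\min_{s\le t}\mathcal B_s$ has the law of $|\mathcal B_t|$.

The two drifts are $\lambda_{q+1}$ and $-\lambda_q$. By (1), at most one of them is nonnegative. This proves (b), (c) and the upper bound in (a).

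For the lower bound in (a), let $x$ vanish on the first half of the coordinates and equal the first column of $U$ on the second half. Only the translates that cross the midpoint have nonzero residuals, so $\|A^{\mathsf T}x\|$ is bounded in probability. On the other hand, $\operatorname{dist}(x,\mathbb U)^2/m\to1/4$ in probability. ∎

*Proof (Theorem 2).* Call an interval $J$ of coordinates *$y$-loose* if there are $t_0<\dots<t_{2r+2}$ with $[t_0,t_{2r+2}+w-1]\subset J$ such that
$$
\sigma_d(T_{t_k,t_{k-1}})\ge e^y\quad\text{and}\quad\sigma_d(T_{t_{k+1},t_k})\le e^{-y}\qquad(k=1,3,\dots,2r+1).
$$
This event depends only on the rows in $J$. We claim that for large $y$, a $y$-loose interval that meets no patch forces $\kappa\ge ce^y$.

Fix an odd $k$. The matrix $T_{t_{k-1},t_k}$ has norm at most $e^{-y}$ on a subspace of dimension $d$. So does $T_{t_{k+1},t_k}$ on a subspace of dimension $h-d+1$. These subspaces share a unit vector. Apply Lemma 3 on $[t_{k-1},t_{k+1}]$ to the solution that passes through this vector at time $t_k$, and call the result $x^{(k)},\theta^{(k)}$. The state of $x^{(k)}$ has norm $1$ at $t_k$, and at most $e^{-y}$ at every other $t_{k'}$. Its residuals on the translates have norm at most $Ce^{-y}$.

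The $r+1$ vectors $\theta^{(k)}\in\mathbb R^r$ satisfy a relation $\sum_k\omega_k\theta^{(k)}=0$ with $\max_k|\omega_k|=1$. Then $x=\sum_k\omega_kx^{(k)}$ is supported in $J$, so its residuals on the patches vanish, and $\|A^{\mathsf T}x\|\le Ce^{-y}$. One of its states has norm at least $1-re^{-y}$. This proves the claim.

(a) Some interval of length $\lfloor c_1m\rfloor$, with $c_1>0$ constant, meets no patch. By stationarity, we may compute its probability of being loose as if it started at $1$. Consider the paths on $[0,c_1/2]$ that alternately rise and fall by more than $2\zeta$, with $r+1$ rises and $r+1$ falls. They form an open set. Its probability under $v\mathcal B$ tends to one as $\zeta\downarrow0$, because Brownian motion is monotone on no interval. By Lemma 8, such a path of the rescaled walk w.h.p. makes the interval $\frac32\zeta\sqrt m$-loose. Now apply (6) and the claim.

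(b) Fix $p>0$ and group the cycles into runs of $b$. Call a run *up* if its length is at most $2b\,\mathbb E\Delta_1$ and $Y_d$ increases over it by at least $b^{1/3}$. Define *down* similarly. For large $b$, each has probability at least $1/3$, by the central limit theorem and the law of large numbers.

Let $c_0=1/(4(r+1)\log3)$ and $k=\lfloor c_0\log m\rfloor$. Fix $b$ so large that also $c_0b^{1/3}>p+C_2$. Consider the event that $\tau_1=1$ and that the runs begin with $r+1$ repetitions of "$k$ up, then $k$ down". Its probability is at least $\eta\,3^{-2(r+1)k}\ge\eta m^{-1/2}$, whereas Lemma 8 fails with probability $O(1/m)$. Hence, for a constant $C_3$, an interval of length $\lceil C_3\log m\rceil$ is $(p\log m)$-loose with probability at least $\eta m^{-1/2}/2$.

Cut $[1,m]$ into disjoint intervals of this length. The patches meet at most $(r+1)K=o(m/\log m)$ of them. The remaining ones number at least $cm/\log m$ and are loose independently. So $\kappa\ge cm^p$ with probability tending to one, and $p$ was arbitrary.

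(c) Use as patches all $h$ blocks of $r+1$ consecutive coordinates in each of the frames $1,\ 1+\lceil\log m\rceil,\ 1+2\lceil\log m\rceil,\dots$. By Lemma 2(c), $\|z_i\|\lesssim\|A^{\mathsf T}x\|$ at these frames. Lemmas 1 and 2(b) extend this bound to all frames, and Lemma 2(a) gives $\kappa\lesssim1$. ∎

## IV. Conditioning and Noise

The singular value in [1] appears in an upper bound, so a large $\kappa$ might only mean that the bound is loose. A standard two-point argument shows that the three regimes belong to the estimation problem itself.

Let $d_{\mathbb G}(\mathbb U,\mathbb U')=\|P_{\mathbb U}-P_{\mathbb U'}\|_{\rm F}/\sqrt2$ be the chordal distance. Define
$$
\epsilon_*=\inf_{\mathbb U'}\ \max_i\ d_{\mathbb G}(\mathbb U_i^\Omega,\mathbb U_i'^{\,\Omega}),
$$
where $\mathbb U'$ ranges over the $r$-dimensional subspaces in general position with $d_{\mathbb G}(\mathbb U,\mathbb U')\ge1/2$.

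If every hyperplane is perturbed by less than $\epsilon_*$, any subspace in general position that fits the data is within $1/2$ of $\mathbb U$. At any larger noise level, the data from $\mathbb U$ can equal the exact projections of some such $\mathbb U'$. No estimator then has error below $1/4$ for both.

**Lemma 10.** For any pattern of distinct sets of $r+1$ coordinates, w.h.p. $\epsilon_*\lesssim1/\kappa$ and $1/\kappa\lesssim\epsilon_*$.

*Proof.* The distance between the $i$-th hyperplanes is the maximum of $|a_i^{\mathsf T}x|/\|x_{\Omega_i}\|$ over nonzero $x\in\mathbb U'$. If all these distances are at most $\epsilon$, every unit $x\in\mathbb U'$ has $\|A^{\mathsf T}x\|\le\epsilon\sqrt N$. Hence $d_{\mathbb G}(\mathbb U,\mathbb U')\le\kappa\epsilon\sqrt{rN}$. Since $N\le m^{r+1}$, this proves the second inequality.

For the first, let $Q$ be an orthonormal basis of $\mathbb U$. A union bound over the $r\times r$ submatrices of $U$ shows that w.h.p. $\sigma_r(Q_{\Omega_i})\gtrsim1$ for all $i$. Take a unit $x\perp\mathbb U$ with $\|A^{\mathsf T}x\|=1/\kappa$, and let $Q'=Q+t\,xe_1^{\mathsf T}$ with $t\in[1,2]$. Its span $\mathbb U'$ is at distance $t/\sqrt{1+t^2}>1/2$ from $\mathbb U$, and is in general position for all but finitely many $t$.

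Projecting $Q'_{\Omega_i}$ onto $\mathbb U_i^\Omega$ gives $Q_{\Omega_i}(I+t\,y_ie_1^{\mathsf T})$, where $y_i=Q_{\Omega_i}^\dagger x_{\Omega_i}$ has norm $\lesssim1$. The set of $t\in[1,2]$ with $|1+t\,e_1^{\mathsf T}y_i|<1/(16N)$ is empty unless $|e_1^{\mathsf T}y_i|\ge1/4$, so it has length at most $1/(2N)$. Choose $t$ outside all these sets. The Sherman–Morrison formula then gives $\sigma_r(Q'_{\Omega_i})\gtrsim1$. Since $\|a_i^{\mathsf T}Q'\|\le2/\kappa$, all the hyperplane distances are $\lesssim1/\kappa$. ∎

Thus $\log(1/\epsilon_*)=\log\kappa+O(\log m)$. For the window 110011, polynomially small noise is harmless if one patch is placed at each end. If both are placed at the same end, adversarial noise of size $e^{-cm}$ defeats every estimator in the sense above.

## V. Conclusions

A sliding window with $h$ holes propagates errors through $h$ modes with distinct growth rates. A pattern $\boldsymbol\Omega^{(q)}$ is stable exactly when it has one patch on the right for each growing mode and one on the left for each decaying mode. A mode with rate zero creates nearly invisible deformations throughout the coordinates, and suppressing them takes order $m/\log m$ patches. For symmetric windows, such a mode exists exactly when $h$ is odd.

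Two questions are left open. For asymmetric windows with $h\ge3$, both theorems apply, but we have not determined whether an exponent vanishes. We also have not found the optimal power of $m$ in the stable case, or its dependence on $S$.
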